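# Mixed Risk-Neutral/Minimax Control of Partially Observed Linear Systems: The Exact Trade-Off and Its Logarithmic Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a discrete-time linear plant of order $n$ with output feedback, we minimize expected quadratic cost under Gaussian noise over all causal policies, linear or not, that obey a worst-case energy gain bound $\gamma$. We assume the standard regularity conditions, and that $\gamma$ exceeds the optimal $H_\infty$ level. Among policies with bounded average signal power, the optimal average cost $J^\star$ is the maximum of a concave function of one variable, computed from Riccati equations. A time-invariant controller with at most $2n+1$ states attains it. On a horizon $N$, with a positive definite stage cost and steady-state initial conditions, the optimal cost is $NJ^\star+\kappa\log N+O(\sqrt{\log N})$, and we give $\kappa$ explicitly. We also determine when linear controllers can reach $J^\star$. The best linear time-invariant controller can be worse by an arbitrarily large factor.

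**Key Words:** Stochastic Control, Minimax Control, Mixed $H_2/H_\infty$ Control, Output Feedback, Information State

## 1 Introduction

Risk-neutral control minimizes expected cost, and minimax control guards against the worst disturbance. A designer who cares about both needs to know how much expected cost a given worst-case guarantee forces, and how complex a controller must be to pay no more than that.

For linear plants this question is usually posed as the mixed $H_2/H_\infty$ problem, with a linear time-invariant controller. The classical solutions optimize an auxiliary cost in place of the expected cost [2], [5], [12]; see [17] for recent work. The true optimum in that class generally has infinite order [16], and a frequency-domain description of it for full-information feedback appears in [15]. Risk-sensitive controllers offer a compromise of low order, and they too are linear [7], [19].

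Coraluppi and Marcus [4] posed the analogous problem for finite-state systems and allowed all policies. They showed that the risk-neutral and minimax information states together form a sufficient statistic. Their infinite horizon approximation relaxes the worst-case bound. Hassibi and Kailath [9] had shown that optimal finite horizon mixed estimators for linear systems are nonlinear and have order $2n+1$. These two papers are the closest to ours, and the choice of controller state below comes from them. Their results describe the structure of an optimal policy. We seek the optimal cost and an explicit policy.

We treat the regular output feedback problem, with separate channels for performance and robustness, at any gain level above the $H_\infty$ optimum. The gain bound is never relaxed. The controller cannot in general observe the disturbance, so it does not know how much of its guarantee it has used. The minimax information state gives the least margin consistent with the observations. We show that, for average cost, the whole worst-case constraint reduces to one scalar inequality: this margin must have nonnegative mean growth under the nominal noise (Theorem 2). For positive definite costs and steady-state initial conditions, we then find the additional price of keeping the margin nonnegative on every path of length $N$. It is bounded or logarithmic, with an exact constant (Theorem 1).

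Several ideas are borrowed. Earning a reserve under a safe strategy and spending it on expected cost is used for finite mean-payoff games in [3], and a running energy balance is used to enforce passivity in [8]. Logarithmic losses from hard budgets are known in online knapsack problems [14]. Our proofs use the logarithmic transformation [6] and perturbed test functions [13].

Section 2 sets up the problem and the two filters. Section 3 solves the mixed problem on finite and infinite horizons. Section 4 compares the solution with linear control, and Section 5 concludes.

## 2 Risk-Neutral and Minimax Filtering

The plant has state $x_k\in\mathbb R^n$, noise $d_k$, and disturbance $w_k$:

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+G_0d_k+Gw_k, & z^0_k&=H_0x_k+D_0u_k,\\
y_k&=Cx_k+E_0d_k+Ew_k, & z_k&=Hx_k+Du_k .
\end{aligned}\tag{1}
$$

A *policy* is a sequence of Borel maps $u_k=\mu_k(y_0,\dots,y_{k-1})$. Process and measurement noise may be correlated, so $y_k$ can represent a noisy measurement of $x_{k+1}$.

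We assume throughout that the plant is *regular*, meaning:

- $(A,B)$ is stabilizable and $(C,A)$ is detectable.
- $D$ is injective, $E$ is surjective, and for $|\zeta|=1$ the matrices $\begin{bmatrix}A-\zeta I&B\\H&D\end{bmatrix}$ and $\begin{bmatrix}A-\zeta I&G\\C&E\end{bmatrix}$ are respectively injective and surjective.
- The preceding condition also holds for $(G_0,E_0,H_0,D_0)$.

Let $\gamma_0$ be the infimum of the $H_\infty$ norm from $w$ to $z$ over stabilizing, strictly proper, linear time-invariant controllers. We fix $\gamma>\gamma_0$.

Under the *nominal law*, $w=0$, the $d_k$ are independent standard Gaussian vectors, and $x_0\sim N(0,Y_0)$ is independent of them. Here $Y_0$ is the stabilizing solution of the Kalman filter Riccati equation. All expectations refer to this law. The risk-neutral objective is

$$
J(\mu)=\limsup_{N\to\infty}\frac1N\,\mathbb E\|z^0\|_N^2,\qquad\text{where }\|f\|_N^2=\sum_{k<N}|f_k|^2 .\tag{2}
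$$

A policy is *admissible* if $\mathbb E(\|x\|_N^2+\|u\|_N^2)=O(N)$. It is *robust* if there is a constant $b_0$ such that

$$
\|z\|_N\le\gamma\|w\|_N+b_0(|x_0|+\|d\|_N)\qquad\text{for all }N,x_0,d,w.\tag{3}
$$

For a stabilizing linear time-invariant controller, $J$ is the squared $H_2$ norm from $d$ to $z^0$, and (3) says that the $H_\infty$ norm from $w$ to $z$ is at most $\gamma$.

Dividing $H$ and $D$ by $\gamma$, we take $\gamma=1$ unless it is displayed. The constants $K<\infty$, $\delta>0$ and $\rho\in(0,1)$ do not depend on the horizon and may change between uses. A superscript $+$ denotes the next time step.

The risk-neutral information state is the Kalman estimate

$$
\bar x^+=A\bar x+Bu+\Phi_0W_0^{1/2}e,\qquad e=W_0^{-1/2}(y-C\bar x),\qquad \bar x_0=0,\tag{4}
$$

where $W_0=CY_0C'+E_0E_0'$ and $\Phi_0=(AY_0C'+G_0E_0')W_0^{-1}$. The error $x-\bar x$ obeys a stable linear equation that does not involve $u$. Under the nominal law the $e_k$ are independent standard Gaussian vectors, for every policy. The conditional mean of $|z^0_k|^2$ given past observations is

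$$
\ell=|H_0\bar x+D_0u|^2+\operatorname{tr}H_0Y_0H_0'.
$$

For the minimax information state we use the state feedback $H_\infty$ theorem, applied to the transposed plant [1], [10], [18]. Since $\gamma>\gamma_0$, it gives $Y\ge0$ with $HYH'<I$ such that

$$
\begin{gathered}
M=(I-HYH')^{-1},\qquad \tilde Y=Y+YH'MHY,\qquad W=C\tilde YC'+EE',\\
\Phi=(A\tilde YC'+GE')W^{-1},\qquad Y=A\tilde YA'+GG'-\Phi W\Phi',
\end{gathered}\tag{5}
$$

and $\hat A=(A-\Phi C)(I+YH'MH)$ is stable. The *minimax filter* is

$$
\begin{gathered}
\hat z=H\hat x+Du,\qquad \tilde x=\hat x+YH'M\hat z,\qquad \nu=W^{-1/2}(y-C\tilde x),\\
\hat x^+=A\tilde x+Bu+\Phi W^{1/2}\nu,\qquad \sigma^+=\sigma+|\nu|^2-\hat z'M\hat z .
\end{gathered}\tag{6}
$$

We set $\sigma_0=0$, and $\hat x_0=0$ unless stated otherwise. As a system driven by $(y,u)$, the recursion for $\hat x$ has state matrix $\hat A$ and is stable. We call $\sigma$ the *margin*.

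An *explanation* of data $(y_k,u_k)_{k<N}$ is a trajectory of (1) with $d=0$ that has these observations and controls. The next two lemmas restate standard $H_\infty$ theory in the form we need.

**Lemma 1 (Margin).** Run (6) from any $\hat x_0$ on any data of length $N$.

(a) Every explanation with $x_0=\hat x_0+Yp_0$ satisfies $p_0'Yp_0+\|w\|_N^2-\|z\|_N^2\ge\sigma_N$.

(b) Equality holds for an explanation with $x_k=\hat x_k+Yp_k$, $p_N=0$, and

$$|p_k|+|w_k|\le K\sum_{j=k}^{N-1}\rho^{j-k}(|\nu_j|+|\hat z_j|).$$

(c) For every trajectory of (1) with these data, there are $p,w^\circ,z^\circ$ of norm at most $K(|x_0-\hat x_0|+\|d\|_N)$ such that

$$p'Yp+\|w-w^\circ\|_N^2-\|z-z^\circ\|_N^2\ge\sigma_N.$$

In particular, a policy that keeps $\sigma\ge0$ for all observations is robust.

**Proof.** Suppose $x=\hat x+Yp$ at some step, and put $q=p-H'z$. Substitution gives

$$
z=M(\hat z+HYq),\qquad x=\tilde x+\tilde Yq,\qquad p'Yp-|z|^2=q'\tilde Yq-\hat z'M\hat z.
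$$

Conversely, any $q$ arises from $p=q+H'M(\hat z+HYq)$. Let $\zeta=(\tilde Y^{1/2}q,w)$ and

$$N_1=W^{-1/2}[\,C\tilde Y^{1/2}\ \ E\,],\qquad N_2=[\,(A-\Phi C)\tilde Y^{1/2}\ \ \ G-\Phi E\,].$$

By (5), $N_1N_1'=I$, $N_2N_1'=0$ and $N_2N_2'=Y$. The plant equations read $N_1\zeta=\nu$ and $N_2\zeta=x^+-\hat x^+$. Hence $x^+-\hat x^+=Yp^+$ for some $p^+$, and

$$|\zeta|^2\ge|\nu|^2+(p^+)'Yp^+.$$

Summing proves (a).

For (b), work backward from $p_N=0$, choosing

$$q=(A-\Phi C)'p^++C'W^{-1/2}\nu,\qquad w=(G-\Phi E)'p^++E'W^{-1/2}\nu.$$

Then $\zeta=N_1'\nu+N_2'p^+$, which gives equality. Also $p_k-\hat A'p_{k+1}$ is a fixed linear function of $(\nu_k,\hat z_k)$, which gives the bound.

The argument is unchanged if a known input is added to the equations for $x^+$ and $\hat x^+$. Apply (b) with known input $G_0d$, control $0$, observations $-E_0d$, and initial estimate $x_0-\hat x_0$. This gives a trajectory $(x^\circ,w^\circ,z^\circ)$ of (1) with noise $d$, with $u=0$ and $y=0$, and with $x^\circ_0=x_0-\hat x_0-Yp$. Stability of $\hat A$ gives the stated bounds. Subtract this trajectory from the given one and apply (a) to obtain (c). □

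**Lemma 2 (Safe Feedback).** There are matrices $F$ and $X>0$ such that, for $u=F\hat x$, the quantity $s=\sigma-\hat x'X\hat x$ satisfies

$$s^+-s\ge\delta(|\hat x|^2+|\nu|^2)\qquad\text{for all }\hat x,\nu.\tag{7}$$

Under this feedback with $e=0$, $(\bar x,\hat x)\to0$ from every initial state.

**Proof.** Take a stabilizing, strictly proper linear controller with state $\eta$ and gain below $1$. By the strict bounded real lemma, its closed-loop trajectories with $d=0$ satisfy

$$\|w\|_N^2-\|z\|_N^2\ge\delta\|(x,\eta,w)\|_N^2-K|(x_0,\eta_0)|^2.$$

Connect this controller to (6), and regard $\nu$ as the input. Apply the inequality to the explanation in Lemma 1(b). Stability of the filter and the bound on $p_0$ give, for some fixed $j_0$,

$$\sigma_N\ge\delta\|(\hat x,\eta,\nu)\|_N^2-K\|(\hat x,\eta,\nu)\|_{j_0}^2 .$$

When $\nu=0$ we have $\sigma_N\le0$, so the system with state $(\hat x,\eta)$ is stable. Taking zero initial state and delaying $\nu$ by $j_0$ steps shows that its gain from $\nu$ to $M^{1/2}\hat z$ is below $1$.

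Let $\Pi(\hat x,\eta)$ be the positive definite quadratic storage function given by the strict bounded real lemma. Define $\hat x'X\hat x=\min_\eta\Pi(\hat x,\eta)$, and let $F\hat x$ be the controller output at the minimizing $\eta$. Then (7) holds.

When $e=0$, $\bar x$ is a plant trajectory with $d=0$ and $w=0$, so Lemma 1(c) bounds $\sigma_N$ from above. By (7), $\hat x$ and $\nu$ tend to zero, and hence so do $u$ and $y$. Detectability gives $\bar x\to0$. □

## 3 Mixed Risk-Neutral/Minimax Control

Put $\xi=(\bar x,\hat x)$. Substituting $y=C\bar x+W_0^{1/2}e$ in (6) gives a fully observed linear system

$$\xi^+=\mathcal A\xi+\mathcal Bu+\mathcal Le,\qquad \xi_0=0.$$

It is stabilizable by Lemma 2. The conditional mean of $\sigma^+-\sigma$ is

$$h(\xi,u)=|W^{-1/2}C(\bar x-\tilde x)|^2+\operatorname{tr}W^{-1}W_0-\hat z'M\hat z.$$

We first solve the ordinary linear-quadratic problem with stage cost $\ell-\lambda h$. Write $|v|_S^2=v'Sv$.

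**Lemma 3 (Riccati Family).** For each $\lambda\ge0$ there are a symmetric $P_\lambda$, a matrix $S_\lambda>0$, a stabilizing gain $F_\lambda$, and a number $\varphi(\lambda)$, all continuous in $\lambda$, such that

$$\ell-\lambda h+\mathbb E_e[(\xi^+)'P_\lambda\xi^+]-\xi'P_\lambda\xi=\varphi(\lambda)+|u-F_\lambda\xi|_{S_\lambda}^2.\tag{8}$$

Let $j(\lambda)$ and $m(\lambda)$ be the stationary means of $\ell$ and $h$ under $F_\lambda$. There is a least $\lambda^\star\ge0$ with $m(\lambda^\star)\ge0$, and it satisfies $\lambda^\star m(\lambda^\star)=0$. The function $\varphi$ is concave, and

$$J^\star:=\max_{\lambda\ge0}\varphi(\lambda)=\varphi(\lambda^\star)=j(\lambda^\star).\tag{9}$$

**Proof.** We use the frequency theorem [11]. Suppose that a system is stabilizable, and that the sum of a quadratic form along every square-summable trajectory from the origin is at least $\delta\sum(|\xi_k|^2+|u_k|^2)$. Then the associated Riccati equation has a unique stabilizing solution, and its control weight $S$ is positive definite.

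On such a trajectory with $e=0$, $\bar x$ is an explanation with $x_0=0$ and $w=0$. Lemma 1(a) gives

$$\sigma_N\le0\qquad\text{whenever }\xi_0=0\text{ and }e=0.\tag{10}$$

Thus the quadratic part of $-\lambda h$ has nonnegative sum. The quadratic part of $\ell$ has sum at least $\delta\sum(|\bar x_k|^2+|u_k|^2)$, by regularity and Parseval's identity. This also controls $\sum|\hat x_k|^2$, since $\hat A$ is stable. The frequency theorem now gives (8). Continuity follows from the implicit function theorem, because the linearized Riccati equation is a stable Lyapunov equation.

By (8), $\varphi(\lambda)$ is the minimum over stabilizing gains of the stationary mean of $\ell-\lambda h$. It is therefore concave. The safe feedback has a positive mean of $h$ by (7), so $\varphi(\lambda)=j(\lambda)-\lambda m(\lambda)\to-\infty$. Hence $m(\lambda)>0$ for large $\lambda$, and continuity gives $\lambda^\star$. Finally,

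$$\varphi(\lambda)\le j(\lambda^\star)-\lambda m(\lambda^\star)\le j(\lambda^\star)=\varphi(\lambda^\star).\qquad\square$$

The gain $F_0$ is the LQG controller. Write $P,S,F_\star,m_\star$ for the quantities at $\lambda^\star$, and put $v=u-F_\star\xi$. Summing (8) gives, for any policy with finite second moments,

$$\mathbb E\|z^0\|_t^2=tJ^\star+\mathbb E\sum_{k<t}|v_k|_S^2+\lambda^\star\mathbb E\sigma_t-\mathbb E\,\xi_t'P\xi_t.\tag{11}$$

Let $q(\xi)$ be a quadratic form plus a constant, and let $\langle q\rangle$ be its stationary mean under $F_\star$. A Lyapunov equation gives a quadratic form $\tilde q$ such that, when $v=0$,

$$q(\xi)+\mathbb E_e\tilde q(\xi^+)-\tilde q(\xi)=\langle q\rangle.\tag{12}$$

Apply this to $h(\xi,F_\star\xi)$, and put $r=\sigma+\tilde h(\xi)$. The quantities $r,s,\sigma$ differ by $O(|\xi|^2)$. The increment $r^+-r$ is a quadratic form $Q(\xi,v,e)$, and for certain matrices $\Gamma,\Theta$,

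$$\mathbb E_eQ(\xi,v,e)=m_\star+2v'\Gamma\xi+v'\Theta v.\tag{13}$$

Define

$$\omega^2(\xi)=\operatorname{Var}_eQ(\xi,0,e),\quad \chi(\xi)=|\Gamma\xi|^2_{S^{-1}},\quad \omega^2=\langle\omega^2(\cdot)\rangle,\quad \chi=\langle\chi(\cdot)\rangle.\tag{14}$$

Both constants can be computed from Lyapunov equations. The first measures the fluctuation of the margin, and the second measures how cheaply its drift can be changed.

**Lemma 4 (Zero Drift).** If $m_\star=0$, then $\chi>0$. If also $\omega=0$, the linear policy $u=F_\star\xi$ keeps $\sigma\ge0$ for all observations.

**Proof.** Under the safe feedback, write $\xi=\xi^e+\xi^v$, the responses of the $F_\star$ loop to $e$ and to $v$. If $\chi=0$, then $\Gamma\xi^e_k=0$ almost surely. By (13), $\mathbb Er_t$ then equals the mean of $r_t$ computed along the noise-free trajectory $\xi^v$. By (10), this is at most $K\mathbb E|\xi^v_t|^2=O(1)$. But (7) makes $\mathbb Er_t$ grow linearly, a contradiction.

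If $\omega=0$, then $Q(\xi,0,e)=0$ for all $e$ and all $\xi$ reachable under $F_\star$. So $r=0$ at all times. Take the explanation of Lemma 1(b) at time $k$, and continue the closed loop with $w=0$. Lemma 1(a) gives $\sigma_k\ge\sigma_N=-\tilde h(\xi_N)$ for $N\ge k$, and the right side tends to zero. □

Our nonlinear policies have the form

$$
u_k=\begin{cases}F_\star\xi_k+a_kS^{-1}\Gamma\xi_k,& s_k\ge\kappa_0|\xi_k|_1^2\quad\text{(nominal mode)},\\ F\hat x_k,&\text{otherwise}\quad\text{(safe mode)},\end{cases}\tag{15}
$$

where the $a_k$ are causally chosen scalars with $|a_k|\le\bar a$. We choose $\bar a>0$, $\rho<1$, and ellipsoidal norms $|\cdot|_1\le|\cdot|_2$ so that all nominal closed-loop matrices are $\rho$-contractions in $|\cdot|_1$, and the safe one is a $\rho$-contraction in $|\cdot|_2$. Let $U=|\xi|_1$ in the nominal mode and $U=|\xi|_2$ in the safe mode.

**Lemma 5 (Switching).** For sufficiently large $\kappa_0$, the following hold.

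(a) Every policy (15) keeps $s\ge0$, hence $\sigma\ge0$, and satisfies $U^+\le\rho U+K|e|$.

(b) There is a constant $\bar U$ with the following property. For every $L$, with $a=0$ and any initial state having $s\ge0$, the time $\tau$ needed to reach $\{r\ge L,\ U\le\bar U\}$ satisfies

$$\mathbb E\sum_{k<\tau}(1+U_k^2)\le K_L(1+U_0^2).$$

**Proof.** By (7), the part of $s^+-s$ that is quadratic in $\nu$ is positive definite. Thus, in both modes,

$$s^+-s\ge\delta|e|^2-K_0|\xi|_1^2.$$

Choose $\kappa_0$ so that $\rho_1^2:=1-K_0/\kappa_0>\rho^2$. Then $s^+\ge\rho_1^2s$ in the nominal mode, and $s^+\ge s$ in the safe mode.

A switch from nominal to safe requires $|\xi^+|_1>\rho_1|\xi|_1$. This implies $(\rho_1-\rho)|\xi|_1\le|\mathcal Le|_1$, and so $U^+\le K|e|$. For every other transition, the bound on $U^+$ follows from the choice of norms. This proves (a).

For large $\bar U$, (a) gives $\mathbb E_e(U^+)^2\le U^2-\delta(1+U^2)$ when $U>\bar U$. The bound in (b) therefore holds for the time needed to reach $\{U\le\bar U\}$.

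From that set, consider the event that $\rho^{-i}\le|e_0|\le2\rho^{-i}$ and $|e_k|\le1$ for $0<k<i$. On this event,

$$U_i\le\rho^i\bar U+K,\qquad s_i\ge\rho_1^{2i}(\delta\rho^{-2i}-K_0\bar U^2),$$

with $K$ independent of $i$ and $\bar U$. Take $\bar U>K$ and then $i$ large. The target is reached with probability bounded away from zero, and repeated trials prove (b). □

### 3.1 The Finite Horizon Case

Let $V_N$ be the infimum of $\mathbb E\|z^0\|_N^2$ over policies satisfying

$$\|z\|_N^2\le\|w\|_N^2+p'Yp\qquad\text{for all }w,p,\text{ when }x_0=Yp\text{ and }d=0.\tag{16}$$

Thus both filters start in steady state. By Lemma 1, with $w$ extended by zero, (16) holds exactly when $\sigma_k\ge0$ for all $k\le N$ and all observations.

**Theorem 1 (Finite Horizon Cost).** Let the plant be regular, let $\gamma>\gamma_0$, and let $[H_0\ \ D_0]$ be injective. If $m(0)>0$, then $V_N=NJ^\star+O(1)$. Otherwise,

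$$
V_N=NJ^\star+\kappa\log N+O(\sqrt{\log N}),\qquad
\kappa=\begin{cases}\omega^2/(4\chi),&m(0)=0,\\ 3\omega^2/(4\chi),&m(0)<0.\end{cases}\tag{17}
$$

The ratio of the two constants has a simple interpretation. Brownian motion stays positive for time $N$ with probability of order $N^{-1/2}$. It stays positive and ends near zero with probability of order $N^{-3/2}$. By (11), unused margin is costly exactly when $\lambda^\star>0$.

The proof uses an averaged Itô formula, in the following setting. Let $R_k-r_k$ and $T_k+k$ be constant in $k$. Let $\Lambda_k\ge1$ be adapted. Let $\tau$ be a bounded stopping time such that $|\xi_k|+|v_k|\le K\Lambda_k$ for $k<\tau$, and such that the process stops immediately after any step with $|e_k|>\Lambda_k$. In the analysis that step is *cancelled*: $(\xi,R,T)_\tau$ retain their preceding values.

**Lemma 6 (Averaging).** Let $m_\star=0$. Let $f(R,T)$ and $g(R,T)$ be smooth, and let $\beta_k$ and $b_k\le1$ be adapted. Suppose that, along every segment that an uncancelled step $k$ can traverse,

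$$|\partial_R^i\partial_T^jf|\le\beta_kb_k^{i+2j}\quad(1\le i+j\le3),\qquad |\partial_R^i\partial_T^jg|\le\beta_kb_k^{2+i+2j}\quad(i+j\le1).$$

Then

$$
\mathbb E(f_\tau-f_0)\approx\mathbb E\sum_{k<\tau}\Big[-f_T+\frac{\omega^2}2f_{RR}+f_R(2v'\Gamma\xi+v'\Theta v)\Big],
\qquad
\mathbb E\sum_{k<\tau}g\,(\chi(\xi_k)-\chi)\approx0 .
$$

In each relation the error is at most a constant times

$$\mathbb E\sum_{k<\tau}\beta_k\Lambda_k^6\big(b_k^3+b_k^2|v_k|+b_k\exp(-\Lambda_k^2/4)\big)+\mathbb E\sum_{k\in\{0,\tau-1\}}\beta_kb_k^2\Lambda_k^2,\tag{18}$$

with no contribution from the event $\tau=0$.

**Proof.** On an uncancelled step, $|Q|\le K\Lambda^2$. Also,

$$\mathbb E_eQ^2=\omega^2(\xi)+O(\Lambda^3|v|),\qquad \mathbb E[1+|e|^4;\,|e|>\Lambda]\le K\exp(-\Lambda^2/4).$$

Taylor's formula and (13) give the first relation with $\omega^2(\xi_k)$ in place of $\omega^2$.

For $q=\chi(\cdot)$ or $q=\omega^2(\cdot)$, equation (12) gives

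$$q(\xi_k)-\langle q\rangle=\tilde q(\xi_k)-\mathbb E_e\tilde q(\xi_{k+1})+O\big(\Lambda_k|v_k|+\Lambda_k^2\exp(-\Lambda_k^2/4)\big).$$

Multiply by $g_k$ and sum by parts, using $|g_{k+1}-g_k|\le K\beta_kb_k^3\Lambda_k^2$. With $q=\chi(\cdot)$ this proves the second relation. With $q=\omega^2(\cdot)$ and $g=f_{RR}/2$ it completes the first. □

**Proof of Theorem 1.** When $m_\star=0$, put $c=\omega^2/(2\chi)$. Let $\iota=1$ if $\lambda^\star>0$, and $\iota=0$ otherwise. Then $\kappa=(\tfrac12+\iota)c$.

*Step 1: a policy.* If $m_\star=\omega=0$, Lemma 4 and (11) give $V_N\le NJ^\star+K$. In all other cases we use (15), with a large integer $L$ to be chosen. Let $T=N-k$.

The policy waits, with $a=0$, until $r\ge L$ and $U\le\bar U$. It then begins an *attempt*, with an account $R$ that starts at $L$ and has the increments of $r$. During the attempt it uses $a=0$ if $m_\star>0$, and otherwise

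$$a=\frac1{2\chi}\Big(\frac{\omega^2}R-\iota\frac RT\Big).\tag{19}$$

The attempt *fails* as soon as one of the following occurs:

- $R<\sqrt L$;
- a step has $|e|>R^{0.01}$;
- $\iota=1$ and $R>T^{0.51}$.

After a failure the policy waits again. In the last $L^2$ steps it uses $a=0$, and any running attempt ends. By Lemma 5(a), (16) holds on every path.

For large $L$, an attempt stays in the nominal mode and has $|\xi|_1\le K_1R^{0.01}$ for a suitable fixed $K_1$. Indeed, this bound gives $s\ge R-K|\xi|^2\ge\kappa_0|\xi|_1^2$. An uncancelled step then changes $R$ by $O(R^{0.02})$ and gives $|\xi^+|_1\le(\rho K_1+K)R^{0.01}$, which preserves the bound. Also $|a|\le KR^{-0.96}\le\bar a$.

*Step 2: failures are rare.* Condition on the start of an attempt, count time from there, and let $\tau$ be its duration. Constants in this step do not depend on $L$.

Suppose $m_\star=0$. Apply Lemma 6 with $\Lambda=R^{0.01}$, $b=R^{-0.96}$ and $g=af_R$. Since $v'\Gamma\xi=a\chi(\xi)$, the effective drift of $f$ is

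$$\mathcal Gf=-f_T+\frac{\omega^2}2f_{RR}+\Big(\frac{\omega^2}R-\iota\frac RT\Big)f_R,$$

with error $O(\beta R^{-2.8})$ per step. For the monomials below we may take $\beta=Kf$. The end terms in (18) are then small fractions of $f_0$ and $f_\tau$.

For $f=R^{-1/2}$, Young's inequality gives

$$\mathcal Gf=-\frac{\omega^2}8R^{-5/2}+\frac{\iota}{2T}R^{-1/2}\le-\frac{\omega^2}{10}R^{-5/2}+K\iota T^{-5/4}.$$

Since $T>L^2$ before the attempt ends,

$$\mathbb ER_\tau^{-1/2}+\mathbb E\sum_{k<\tau}R_k^{-5/2}\le KL^{-1/2}.\tag{20}$$

If $m_\star>0$, Taylor's formula gives $R^{-1/2}$ the drift $-\tfrac12m_\star R^{-3/2}+O(R^{-2.4})$, and (20) holds again.

By (20), the first kind of failure has probability at most $KL^{-1/4}$. For the second kind, Gaussian tails give, with the actual values after the step,

$$\mathbb E_e\big[1+R+|R^+|+(U^+)^2;\ |e|>R^{0.01}\big]\le KR^{-10}.\tag{21}$$

By (20), the expected sum of these terms is at most $KL^{-1/2}$.

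For the third kind take $f=R^{200}T^{-101}$. Its drift, including the error, is at most

$$f\,(KR^{-2}-99/T)\le KT^{-2}.$$

Hence $\mathbb Ef_\tau\le KL^{-2}$. At such a failure $f_\tau\ge R_\tau\ge1$.

*Step 3: the upper bound.* Fix $L$ so that each attempt fails with probability at most $1/2$. Constants may now depend on $L$. The expected number of attempts is at most two. Step 2 also gives $\mathbb E[|R_\tau|+U_\tau^2;\text{ failure}]\le K$, with or without cancellation.

By Lemma 5, the waits and the final $L^2$ steps contribute $O(1)$ to $\mathbb E\sum|v_k|_S^2$ and to $\mathbb Er_N$. If $\iota=1$, an attempt that does not fail ends with $R\le L^{1.02}$. Therefore $\lambda^\star\mathbb E\sigma_N\le K$ in every case. Also $\mathbb E|\xi_N|^2\le K$.

It remains to bound $\mathbb E\sum|v_k|_S^2$ within attempts. This sum is zero if $m_\star>0$. If $m_\star=0$, let

$$f=-c\log R+\iota c\Big(\frac{R^2}{2\omega^2T}+\frac32\log T\Big).$$

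Differentiation gives $f_R=-a$ and $\mathcal Gf=-\chi a^2$. We have $|v|_S^2=a^2\chi(\xi)$. Lemma 6 with $\beta=K$ and $g=a^2$, together with (20), yields

$$\mathbb E\sum_{k<\tau}|v_k|_S^2\le f_0-\mathbb Ef_\tau+K\le\frac{3\iota c}2\,\mathbb E\log\frac{T_0}{T_\tau}+c\,\mathbb E\log R_\tau+K.$$

If $\iota=1$, then $\mathbb E\log R_\tau\le K$, and the terms $\log(T_0/T_\tau)$ of all attempts sum to at most $\log N$.

If $\iota=0$, failed attempts contribute $O(1)$. At most one attempt does not fail, and for it we use $\log R_\tau\le\frac12\log N+R_\tau^2/N$. The test function $R^2$, for which $\mathcal GR^2=3\omega^2$, gives $\mathbb ER_\tau^2\le KN$.

Now (11) gives $V_N\le NJ^\star+\kappa\log N+K$ if $m_\star=0$, and $V_N\le NJ^\star+K$ if $m_\star>0$.

*Step 4: the terminal term.* Take any policy satisfying (16), with cost $NJ^\star+\Delta$. By Step 3 we may assume $\Delta\le K\log N$. Put

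$$Z=1+\max(\Delta,0),\qquad \alpha_t=\mathbb E|\xi_t|^2,\qquad \Sigma_t=\sum_{k=t}^{N-1}\alpha_k.$$

By (11) and $\sigma_t\ge0$, the cost from time $t$ onward is at most $\Delta+(N-t)J^\star+K\alpha_t$. Injectivity of $[H_0\ \ D_0]$ and stability of the filter then give, for some $K_2>1$,

$$\Sigma_t\le K_2(Z+N-t+\alpha_t).$$

Since $\alpha_t=\Sigma_t-\Sigma_{t+1}$, it follows that

$$\Sigma_{t+1}\le(1-1/K_2)\Sigma_t+Z+N-t.$$

As $\alpha_0=0$, iteration gives $\Sigma_t\le K(Z+N-t)$. So among the last $\lceil\sqrt Z\rceil$ times there is a $t$ with $\alpha_t\le K\sqrt Z$. Discarding the cost after this time, we obtain from (11)

$$\Delta\ge\mathbb E\sum_{k<t}|v_k|_S^2+\lambda^\star\mathbb E\sigma_t-K\sqrt Z.\tag{22}$$

In particular $\Delta\ge-K$, which finishes the proof if $m_\star>0$ or $\omega=0$. Assume now that $m_\star=0$ and $\omega>0$. Both nonnegative terms on the right of (22) are $O(\log N)$.

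*Step 5: the lower bound.* Set

$$\Lambda=(\log N)^2,\qquad L=(\log N)^{30},\qquad R_k=r_k+2L,\qquad T_k=t-k+L^2.$$

Stop at time $t$, at the first $k$ with $|v_k|>\Lambda$, or just after a step with $|e_k|>\Lambda$, whichever comes first. By (22) and Gaussian tails, the last two events have probability $O((\log N)^{-3})$. Up to the stop, with cancellation, $|\xi|\le K\Lambda$. Since $\sigma\ge0$, all segments in Lemma 6 lie in $R\ge L$.

First apply that lemma with $f=\log R$, $g=R^{-2}$ and $b=1/R$. Using

$$\frac{2v'\Gamma\xi}R\le\frac{\omega^2\chi(\xi)}{4\chi R^2}+\frac{4\chi}{\omega^2}|v|_S^2,$$

we obtain

$$\Big(\frac{\omega^2}4-o(1)\Big)\mathbb E\sum_{k<\tau}R_k^{-2}\le K\,\mathbb E\sum_{k<t}|v_k|_S^2+K\le K\log N.\tag{23}$$

Next define

$$
\psi=\begin{cases}RT^{-3/2}\exp(-R^2/(2\omega^2T)),&\iota=1,\\ \operatorname{erf}\big(R/\sqrt{2\omega^2T}\big),&\iota=0,\end{cases}
\qquad f=-c\log(\psi+N^{-2}).
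$$

In both cases $\psi_T=\frac12\omega^2\psi_{RR}$, and hence

$$-f_T+\tfrac12\omega^2f_{RR}=\chi f_R^2.$$

For $i\ge1$ we have $|\partial_R^i\psi|\le K(1/R+R/T)^i\psi$. Where $R^2/T$ exceeds a large multiple of $\log N$, we also have $|\partial_R^i\psi|\le KT^{-i/2}N^{-2}$. So $f$ and $g=f_R^2$ satisfy the hypotheses of Lemma 6 with

$$\beta=K,\qquad b=1/R+\sqrt{(\log N)/T}\le2\sqrt{\log N}/L.$$

By (23), $\mathbb E\sum_{k<\tau}(b_k^2+|v_k|^2)=O((\log N)^2)$. Thus (18) and the contribution of $f_Rv'\Theta v$ are both $o(1)$. Since $2f_Rv'\Gamma\xi\ge-|v|_S^2-f_R^2\chi(\xi)$, Lemma 6 gives

$$\mathbb E\sum_{k<t}|v_k|_S^2\ge f_0-\mathbb Ef_\tau-o(1).$$

At the start, $f_0\ge(\frac12+\iota)c\log N-K\log\log N$. Everywhere $f\le2c\log N$, so exceptional stops contribute at most $o(1)$ to $\mathbb Ef_\tau$. At an ordinary stop, $T=L^2$ and $R\ge L$. If $\iota=0$, this gives $f\le K$. If $\iota=1$, (22) shows that $R\le4L$ except with probability $O((\log N)/L)$, and $R\le4L$ gives $f\le K\log\log N$.

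Hence $\mathbb Ef_\tau\le K\log\log N$, and (22) gives $\Delta\ge\kappa\log N-K\sqrt{\log N}$. □

### 3.2 The Infinite Horizon Case

For average cost the correction (19) is unnecessary. It suffices to switch between two fixed linear gains.

**Theorem 2 (Optimal Policy).** Let the plant be regular and let $\gamma>\gamma_0$. The minimum of $J$ over all admissible robust policies is $J^\star$. If $m_\star=\omega=0$, it is attained by $u=F_\star\xi$. Otherwise it is attained by (15) with $a=0$, a time-invariant controller with state $(\bar x,\hat x,\sigma)\in\mathbb R^{2n+1}$. In either case,

$$|x_k|+|\xi_k|+|u_k|\le K\rho^k|x_0|+K\sum_{i<k}\rho^{k-i}(|d_i|+|w_i|).\tag{24}$$

**Proof.** Let $\mu$ be admissible and robust. Generate data under the nominal law, and take the explanation in Lemma 1(b). It is itself a closed-loop trajectory of $\mu$, so (3) gives

$$\sigma_N\ge-K(|p_0|\,\|w\|_N+|p_0|^2).$$

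Admissibility and stability of the filters give $\mathbb E\|(\xi,\nu,\hat z)\|_N^2=O(N)$. By Lemma 1(b), $\mathbb E|p_0|^2=O(1)$ and $\mathbb E\|w\|_N^2=O(N)$. Thus $\mathbb E\sigma_N\ge-K\sqrt N$. Also $\mathbb E|\xi_N|^2$ is bounded along a subsequence. From (11),

$$J(\mu)\ge J^\star+\liminf_{N\to\infty}\frac1N\mathbb E\sum_{k<N}|v_k|_S^2\ge J^\star.\tag{25}$$

We turn to attainment. The case $m_\star=\omega=0$ follows from Lemma 4. Otherwise, Lemma 5(a) and stability of the Kalman error give robustness, (24), and admissibility. It suffices to show that $\mathbb E\|v\|_N^2=o(N)$. The trajectory then differs from that of the stable $F_\star$ loop by expected energy $o(N)$, and so has average cost $j(\lambda^\star)=J^\star$.

For the analysis, divide time into waits and attempts as in Step 1, now with $a=0$, no deadline, and only the first two kinds of failure. During an attempt $v=0$. We claim that, for large fixed $L$ and uniformly over starting states, its duration satisfies

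$$\Pr(\tau>t)\ge\frac\delta{1+t},\qquad \mathbb E[U_\tau^2;\,\tau<\infty]\le K.\tag{26}$$

If $m_\star>0$, this follows from Step 2 as the horizon tends to infinity.

If $m_\star=0$, apply Lemma 6 to $f=R^{1/2}$, stopped at $\tau\wedge t$, and let $t\to\infty$. The drift is $-\frac18\omega^2R^{-3/2}+O(R^{-2.3})$, so

$$\mathbb E\sum_{k<\tau}R_k^{-3/2}\le K\sqrt L.$$

Since $R_k\ge\sqrt L$ before failure, the expected sum of the terms (21) is at most $1$ for large $L$. This proves the second part of (26).

Without cancellation, $R_{t\wedge\tau}$ is a martingale. By Lemma 5(a), its second moment is at most $L^2+Kt$. Therefore

$$L=\mathbb ER_{t\wedge\tau}\le\sqrt L+1+\sqrt{(L^2+Kt)\Pr(\tau>t)},$$

which proves the first part.

By (26), each attempt has $\mathbb E\min(\tau,N)\ge\delta\log N$, conditionally on its start. These truncated durations, over all attempts begun before time $N$, sum to at most $2N$. The expected number of such attempts is therefore $O(N/\log N)$. By Lemma 5(b) and (26), the wait following each contributes $O(1)$ in expectation to $\sum|v_k|^2$. Hence $\mathbb E\|v\|_N^2=O(N/\log N)$. □

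## 4 Performance and Robustness of Linear Controllers

Say that a policy has *incremental gain* at most $\gamma$ if, with $x_0=0$ and $d=0$, any two trajectories satisfy $\|z-\tilde z\|_N\le\gamma\|w-\tilde w\|_N$ for all $N$. Every robust linear policy has this property, whatever its order and whether or not it varies with time. This includes every robust risk-sensitive LQG controller. Let $\mathcal T$ be the transfer function from $w$ to $z$ under $u=F_\star\xi$.

**Theorem 3 (Linear Policies).** Let the plant be regular and let $\gamma>\gamma_0$.

(a) If $\|\mathcal T\|_\infty\le\gamma$, the linear policy $F_\star$ is optimal.

(b) Otherwise there is $\epsilon>0$ such that every admissible robust policy with incremental gain at most $\gamma$ has $J\ge J^\star+\epsilon$.

Case (a) holds exactly when the LQG controller is robust, or when $\lambda^\star>0$ and $\omega=0$.

**Proof.** Part (a) follows from (9) and Theorem 2.

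For (b), choose $w^\circ$ and a length $i$ with $\|\mathcal Tw^\circ\|_i>\|w^\circ\|_i$. With $x_0=0$ and $d=0$, the innovation $e$ is a causal, linear, time-invariant function of $w$ that does not depend on the policy. Every innovation sequence can occur, since $E$ is surjective. Moreover $z=\mathcal Tw+\mathcal T_vv$ for a fixed causal, linear, time-invariant $\mathcal T_v$, and $v$ is a causal function of $e$.

Add a copy of $w^\circ$ on the window $[k,k+i)$. This adds a fixed sequence $e^\circ$ to $e$ on the window and changes nothing earlier. The incremental bound forces $v$ to change on the window by at least $2\delta$ in norm, with $\delta$ independent of $k$, $e$ and the policy.

Let $\mathcal E$ be the event that $v$ has norm at least $\delta$ on the window. If $e\notin\mathcal E$, then $e+e^\circ\in\mathcal E$. Shifting the Gaussian density and applying the Cauchy–Schwarz inequality gives

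$$1-\Pr(\mathcal E)\le\exp(\|e^\circ\|_i^2/2)\sqrt{\Pr(\mathcal E)}.$$

So $\Pr(\mathcal E)$ has a uniform positive lower bound, and (25) proves (b).

For the last assertion, if the LQG controller is robust, then the bound $\mathbb E\sigma_N\ge-K\sqrt N$ gives $m(0)\ge0$, so $\lambda^\star=0$. When $\lambda^\star=0$, $\mathcal T$ is the LQG loop. The case $\lambda^\star>0$, $\omega=0$ is Lemma 4.

Finally, suppose $\lambda^\star>0$ and $\omega>0$. Under $F_\star$, $r$ is a nonzero martingale with mean zero, so some finite innovation sequence makes it negative. Appending zeros leaves $r$ unchanged and sends $\xi$ to zero, so eventually $\sigma<0$. Prefixing zeros leaves this value of $\sigma$ unchanged, while in Lemma 1(b) it sends $p_0$ to zero and keeps the norm of $w$ bounded. Hence $\|\mathcal T\|_\infty>1$. □

Say that the *channels coincide* if $(G_0,E_0,H_0,D_0)=(G,E,H,D)$ before normalization by $\gamma$.

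**Theorem 4 (No Trade-Off).** Let the plant be regular, let the channels coincide, and let $E$ be square. Then $m(0)>0$ for every $\gamma>\gamma_0$. In particular, $J^\star$ is the unconstrained LQG cost.

**Proof.** Use any stabilizing linear feedback of $\xi$. The nominal trajectory is an explanation of its own data, with $w=d$. Its difference from the explanation of Lemma 1(b) has state matrix $A-GE^{-1}C$, which by regularity has no eigenvalue on the unit circle. The energy of the difference is therefore at most a constant times the sum of its squared initial and final states. These have bounded means, so

$$\mathbb E\sigma_N=N\dim d-\gamma^{-2}\mathbb E\|z^0\|_N^2+O(\sqrt N).$$

Thus the LQG controller, which minimizes the cost, also maximizes the drift of the margin among these feedbacks. The safe feedback has positive drift. □

The following examples illustrate the results. In the first two the channels coincide, and we display only $w$.

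*The gap can be arbitrarily large.* Let $x^+=\alpha x+u+w$, $y=\alpha x+w$ and $z=u$, with $\alpha>1$. The feedback $u=-\alpha x$ can be implemented from past observations and has gain $\alpha$. For $\alpha<\gamma<\alpha^2$, Theorem 4 gives $J^\star=\alpha^2-1$.

Any stabilizing linear time-invariant controller gives a strictly proper closed loop $\mathcal K$ with $\mathcal K(\alpha)=-1$. If it is robust, the Schwarz–Pick lemma applied to $\mathcal K(1/\zeta)/\zeta$ bounds its first impulse response coefficient from below, and gives

$$J\ge\Big(\frac{\gamma(\alpha^2-\gamma)}{\alpha(\gamma-1)}\Big)^2.$$

For $\alpha=1.01$ and $\gamma=1.011$, this exceeds $0.68$, while $J^\star=0.0201$. Letting $\gamma\downarrow\alpha$ and then $\alpha\downarrow1$ makes the ratio unbounded.

*Hidden disturbances can force a trade-off.* Let $x^+=\alpha x+w_1$, $y=Cx+w_2$ and $z=x-u$, with $0<\alpha<1$ and $0<C^2<\alpha(1-\alpha)$. Let $\theta=\gamma^{-2}-C^2$ increase to $(1-\alpha)^2$. Equation (5) becomes

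$$Y=1+\frac{\alpha^2Y}{1-\theta Y},\qquad \hat A=\frac\alpha{1-\theta Y}.$$

The stabilizing root tends to $1/(1-\alpha)$, while $\hat A\to1$ and $M$ has a finite positive limit. The stabilizing policy $u=\hat x$ keeps $\sigma\ge0$ throughout an open interval of such $\gamma$, so these values exceed $\gamma_0$.

Under the LQG policy $u=\bar x$, the difference $q=\hat x-\bar x$ obeys $q^+=\hat Aq+(\Phi-\Phi_0)W_0^{1/2}e$. Substitution in $h$ gives

$$m(0)=\frac{W_0}W\Big(1-\frac{\theta M(\Phi-\Phi_0)^2}{1-\hat A^2}\Big).$$

Since $Y_0\le1/(1-\alpha^2)<1/(1-\alpha)$, the difference $\Phi-\Phi_0$ stays away from zero, and $m(0)\to-\infty$. Near this limit $\lambda^\star>0$, and every admissible robust policy costs more than the LQG optimum.

*An explicit logarithmic term.* Let $x^+=y=d+w\in\mathbb R^2$, and write $x^{(1)}$ for the first coordinate. Take $z^0=(u-x^{(1)},x)$, $z=\sqrt8\,u$ and $\gamma=1$. Then

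$$\varphi(\lambda)=2+\frac{8\lambda}{1+8\lambda}-2\lambda,\qquad \lambda^\star=\frac18,\qquad F_\star\xi=\frac{x^{(1)}}2.$$

Under $F_\star$, the increments of $r$ are $(e^{(2)})^2-(e^{(1)})^2$, so $\omega^2=4$. Also $S=2$ and $\Gamma\xi=-4x^{(1)}$, so $\chi=8$. Theorem 1 gives

$$V_N=\tfrac94N+\tfrac38\log N+O(\sqrt{\log N}).$$

## 5 Conclusion

For regular linear plants and $\gamma>\gamma_0$, the trade-off between average Gaussian cost and worst-case energy gain is given exactly by (9). An optimal output feedback controller needs only the two classical filters and one scalar margin. For positive definite costs and steady-state initial conditions, (17) gives the next term on a finite horizon.

The guarantee concerns energy accumulated from time zero, and the stored margin need not decay. It is not an incremental guarantee, and Theorem 3 shows when an incremental guarantee must cost more. The endpoint $\gamma=\gamma_0$ is not treated here.
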